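# Second-Order Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that meets a sequence of similar Reinforcement Learning (RL) tasks pays a price for treating them as one. Values are Lipschitz in the model, and efficient methods have so far paid the sum of the distances $\Delta_t$ from the tasks to a common centre. We show that the sum of the *squared* distances suffices. For any sequence of tabular tasks, with unannounced changes and bandit feedback, a polynomial-time algorithm has regret $\tilde O(\sqrt K+\sum_t\Delta_t^2)$ over $K$ episodes against the best policy in hindsight, up to a factor polynomial in the size of the tasks. It knows neither the centre nor the distances. The exponent 2 cannot be raised unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and some polynomial factor is unavoidable. As a consequence, when tasks drift, the minimax regret against each task's own optimum depends only on the predictable part of the drift.

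## 1 Introduction

In Lifelong RL, an agent meets one task after another and tries to profit from what they have in common. Lecarpentier et al. (2021) measure this with a distance between Markov Decision Processes (MDPs). They prove that optimal values are Lipschitz in that distance, and they transfer optimistic values with a margin proportional to it. Their method gains from being given a bound $D_{\max}$ on the distance between tasks. This raises a basic question: how much does a given amount of dissimilarity really cost, and must the agent be told that amount?

The Lipschitz view suggests a linear cost. Suppose that the task of episode $t$ lies at distance $\Delta_t\le1$ from some central MDP. The best efficient algorithms we know of lose $\tilde O(\sqrt K+\sum_t\Delta_t)$ against the best policy in hindsight (Wei, Dann, and Zimmert 2022; Jin et al. 2023). We show that the true cost for an efficient agent is quadratic. For instance, tasks with $D_{\max}=K^{-1/4}$ can be handled with regret of order $\sqrt K$, where the earlier bounds give $K^{3/4}$.

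We first observe that the first-order effects of dissimilarity cancel when tasks are averaged (Section 3). We then build an algorithm, *Second-Order RMax*, that achieves this cancellation online and without prior knowledge. This is our main result (Theorem 1, Section 4). From it we derive the minimax rate for drifting tasks (Theorem 2). Finally, we prove that the form of the main bound cannot be improved (Section 5).

## 2 Background and Related Work

We use episodic MDPs of horizon $H$. The $S$ states are split into $H$ layers, the first of which is $\{s_1\}$. There are $A$ actions and $N=SA\ge H$ state-action pairs. A *task* $M=\langle r,P\rangle$ assigns to each pair $i=(s,a)$ a mean reward $r(i)$ and a distribution $P(i)$ on the next layer. Rewards lie in $[0,1]$. The last layer leads to a terminal state, where all value functions vanish.

A policy may be randomized and may depend on the earlier states and actions of the episode. We write $V^\pi(M)$ for its expected return and $V^*(M)$ for the optimum.

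A sequence of tasks $M_1,\dots,M_K$, with $K\ge2$, is fixed before the interaction. A task may last for any number of episodes, and changes are not announced. The agent sees only its own trajectories and rewards. If $G_t$ is its return in episode $t$, its regret is
$$\mathrm{Reg}_K=\max_\pi\sum_{t=1}^K V^\pi(M_t)-\sum_{t=1}^K G_t .$$

Linear dependence on the distance goes back to the simulation lemma (Kearns and Singh 2002). It appears in the transfer bound of Lecarpentier et al. (2021), which is used inside RMax (Brafman and Tennenholtz 2002). Feng, Yin, and Yang (2019) and Qu et al. (2024) show that a nearby source need not help to solve one target task accurately. Abel et al. (2018) study the average of the tasks as a source for policy transfer.

If transitions change arbitrarily, low regret is computationally hard (Abbasi-Yadkori et al. 2013) and costs a factor exponential in $H$ (Tian et al. 2021). Wang et al. (2026) give minimax rates for that setting. Schlisselberg, Lancewicki, and Mansour (2026) allow only part of the transitions to be adversarial.

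The closest results concern corrupted MDPs. Wei, Dann, and Zimmert (2022) obtain $\tilde O(\sqrt K+\sum_t\Delta_t)$. This is optimal when regret is measured in the central MDP, but that lower bound does not apply to regret on the tasks actually played. Jin et al. (2023) use the latter notion, as we do. They allow arbitrary rewards and pay linearly for changes in the transitions. We need the rewards to be similar too, and we pay quadratically for both.

We borrow several tools. The log-barrier update with a bias-cancelling bonus, and the reduction that removes the prior, follow Jin et al. (2023), who build on Agarwal et al. (2017) and Foster et al. (2020). Using a value function as a potential is due to Ng, Harada, and Russell (1999). Making two errors enter through their product is the principle of doubly robust estimation (Chernozhukov et al. 2018). The new ingredients are the way an optimistic potential is learned and combined with this update, and the second-order analysis.

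## 3 Second-Order Continuity of Values

**Definition 1.** The distance between two tasks at a pair $i$ is
$$D_i(M,M')=\max\{|r(i)-r'(i)|,\ \mathrm{TV}(P(i),P'(i))\},$$
and $D=\max_iD_i\le 1$. The *dispersion* of the sequence of tasks is
$$W=\min_M\sum_{t=1}^K D(M_t,M)^2 .$$

Up to a factor of 3, $D_i$ is the pseudometric between models of Lecarpentier et al. (2021) with unit weights. If all tasks are within $D_{\max}$ of each other, then $W\le KD_{\max}^2$. The dispersion also tolerates a few distant tasks.

**Proposition 1 (Second-order continuity).** *Let $\bar M$ be the entrywise average of $M_1,\dots,M_n$. For every task $M$ and every policy $\pi$,*
$$\Big|\sum_{t=1}^nV^\pi(M_t)-nV^\pi(\bar M)\Big|\le2H^3\sum_{t=1}^nD(M_t,M)^2 .$$

Proofs are collected in the Appendix. This one is a Taylor expansion, and the difficulty lies in using it online. The empirical model is not $\bar M$, because at each pair it weights the tasks by how often that pair was visited. This causes a first-order bias. The importance weights that would correct it depend on the unknown task, so they too are wrong at first order.

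## 4 Transfer Using the Second-Order Continuity

We want a method with three properties:

- **C1.** It runs in polynomial time.
- **C2.** It pays for dissimilarity only through $W$.
- **C3.** It needs no prior knowledge of the tasks.

Sections 4.1 to 4.3 obtain C1 and C2 given a bound $w\ge\sqrt K$ on the dispersion. Section 4.4 adds C3. For a confidence level $\delta\in(0,1)$, set
$$L=\lceil20\ln(2NK/\delta)\rceil,\qquad B=\lceil10^4HNLw\rceil,\qquad \Gamma=10^8(HNL)^4 .$$

### 4.1 A Transferable Potential

The agent keeps a model $\hat M=\langle\hat r,\hat P\rangle$ learned from earlier tasks, with an accuracy $\epsilon(i)\in\{1,\frac12,\frac14,\dots\}$ for each pair. For $s$ in layer $h$ and $i=(s,a)$, it computes the optimistic values
$$Q(i)=\min\{2(H-h+1),\ \hat r(i)+\hat P(i)U+3H\epsilon(i)\},\qquad U(s)=\max_aQ(s,a).\tag{1}$$

Acting greedily on these values would cost first order. We use them only to replace each observed reward $R$ by the temporal difference $R+U(s')-U(s)$. These differences add up to the actual return minus a constant, so the objective is unchanged. On good actions their mean is small. An error in the importance weight of such an action is therefore multiplied by a second small quantity.

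The model must not be learned from a short run of atypical tasks. Let $x_t(i)$ be the probability of visiting $i$ that the model predicts. A visit is *recorded* with probability $\min\{1,\epsilon(i)/x_t(i)\}$, and the pair is re-estimated after $B/\epsilon(i)$ records. If visits occur as predicted, this takes at least about $B/\epsilon(i)^2$ episodes. Over so long a window, the average distance to the centre is below $\epsilon(i)$.

### 4.2 A Robust Policy Update

Let $\Omega\subseteq[\alpha,1]^d$ be compact and convex, with $\alpha>0$. Let $\psi(x)=-\sum_i\ln x(i)$, and let $\mathrm{Br}$ be its Bregman divergence. The procedure $\mathrm{Ascent}(\Omega,\beta)$ starts at the minimizer $x_1$ of $\psi$ on $\Omega$. With $\rho_0=0$, on receiving a gain vector $y_t$ it sets
$$\rho_t(i)=\max_{\tau\le t}\frac1{x_\tau(i)},\qquad z_t(i)=\frac{y_t(i)}{x_t(i)}+2\beta\big(\rho_t(i)-\rho_{t-1}(i)\big),$$
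$$x_{t+1}=\arg\max_{x\in\Omega}\ \langle x,z_t\rangle-6\beta\,\mathrm{Br}(x,x_t).$$
The second term of $z_t$ compensates for a total bias of order $\beta$ in each coordinate of the gains.

### 4.3 Second-Order RMax Algorithm

**Algorithm 1 (budget $w$).** Start with $\hat r=0$, uniform $\hat P$ and $\epsilon\equiv1$. Proceed in epochs.

1. At the start of an epoch, compute $U$ by (1). Let $\Omega$ be the polytope of occupancy measures, under $\hat P$, of the Markov policies with $\pi(a|s)\ge1/(AK)$. Start a new $\mathrm{Ascent}(\Omega,\beta)$ with $\beta=210H^2\sqrt{HNL}\,B$.
2. In episode $t$, play $\pi_t(a|s)\propto x_t(s,a)$.
3. At each visited pair $i=(s,a)$, with outcome $(R,s')$, record the outcome with probability $\min\{1,\epsilon(i)/x_t(i)\}$, using an independent coin. Set
$$y_t(i)=R+U(s')-U(s)+5H\epsilon(i)\mathbf 1\{\text{recorded}\}.$$
Set $y_t(i)=0$ at unvisited pairs, and pass $y_t$ to Ascent.
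4. After the episode, update every pair that has $B/\epsilon(i)$ records. Replace its model by the empirical model of these records, and mix $\hat P(i)$ with weight $1/K$ of the uniform distribution on the next layer. Then halve $\epsilon(i)$ and discard the records. If any pair was updated, start a new epoch.

**Proposition 2 (Regret with a known budget).** *Fix a task $M$ and $w\ge\sqrt K$. Each $M_t$ may be chosen adaptively before its episode. With probability at least $1-5N^2Le^{-L}$, for every $n\le K$ such that $\sum_{t\le n}D(M_t,M)^2\le w$ and every policy $\pi$, Algorithm 1 satisfies*
$$\sum_{t\le n}\big(V^\pi(M_t)-G_t\big)\le\Gamma w .$$

### 4.4 Removing the Prior Knowledge

**Algorithm 2 (Second-Order RMax).** Let $J=\lceil\log_2K\rceil$. For $1\le j\le J$ and $0\le\ell\le J$, keep a copy $(j,\ell)$ of Algorithm 1 with budget $2^{j-\ell}+\sqrt{KL}$. Run Ascent with parameter $\beta'=8\Gamma\sqrt{KL}$ over the distributions $p$ on $\{1,\dots,J\}$ with all $p(j)\ge1/K$. In episode $t$:

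1. Let $\ell_t(j)=\lceil\log_2(1/p_t(j))\rceil$, draw $j_t\sim p_t$, and play the current policy of copy $(j_t,\ell_t(j_t))$.
2. Show the episode to that copy with probability $2^{-\ell_t(j_t)}/p_t(j_t)$, using a coin tossed beforehand.
3. Pass the gains $G_t\mathbf 1\{j=j_t\}$ to Ascent.

**Theorem 1 (Quadratic price of dissimilarity).** *Algorithm 2 runs in time polynomial in $N$, $K$ and $\ln(1/\delta)$. For every sequence of tasks, with probability at least $1-\delta$,*
$$\mathrm{Reg}_K=O\Big((HSA)^4L^7\,\big(\sqrt K+W\big)\Big).$$

The theorem establishes C1, C2 and C3. In particular, suppose that tasks are drawn from a distribution whose mean squared distance to some centre is $\sigma^2$. The agent's expected average return is then within $\tilde O((HSA)^4(K^{-1/2}+\sigma^2))$ of that of the best history-dependent policy for the distribution. No finite support, separation or minimum task probability is needed.

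### 4.5 Competing with the Optimum of Each Task

Against $\sum_tV^*(M_t)$, a first-order loss is unavoidable in general, since the better of two actions can be redrawn in every episode. The usual remedy is to bound the total variation $\mathcal V=\sum_tD(M_t,M_{t+1})$. The minimax rate is then $K^{2/3}\mathcal V^{1/3}$ for $\mathcal V\ge1$ (Besbes, Gur, and Zeevi 2014; Mao et al. 2021; Wei and Luo 2021).

Theorem 1 lets us replace $\mathcal V$ by a smaller quantity. Let the sequence of tasks be random, and drawn before the interaction. Its *predictable variation* is
$$\Phi=\sum_{t<K}\mathbb E\,D\big(M_t,\ \mathbb E[M_{t+1}\mid M_1,\dots,M_t]\big)\ \le\ \mathbb E\,\mathcal V .$$

**Theorem 2 (Only predictable drift counts).** *Let $\phi\in[0,K]$ be known, and suppose that $\Phi\le\phi$. Restarting Algorithm 2 every $\tau=2\lceil(K/(1+\phi))^{2/3}\rceil$ episodes, with $\delta=1/K$, gives*
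$$\mathbb E\sum_{t=1}^K\big(V^*(M_t)-G_t\big)=\tilde O\big(H^7N^6\,K^{2/3}(1+\phi)^{1/3}\big).$$
*For every agent, some process with $\Phi\le\phi$ forces $\Omega(K^{2/3}(1+\phi)^{1/3})$.*

As an example, let the slip probability of a grid-world follow a stopped symmetric random walk with steps $K^{-1/2}$. Then $\mathcal V$ is of order $\sqrt K$, and the total-variation bound gives $K^{5/6}$. Since $\Phi=0$, Theorem 2 gives $K^{2/3}$. Slivkins and Upfal (2008) exploited random drift for bandits whose arms follow Brownian motions. Theorem 2 covers arbitrary joint processes on rewards and transitions.

## 5 Limits of Transfer

Both results below hold even if the agent is told a bound $D_{\max}$ on the distance between any two tasks.

**Proposition 3 (The exponent 2 is optimal).** *Let $c,\gamma>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time polynomial in $N$ and $K$ has expected regret at most $cN^c(K^{1-\gamma}+KD_{\max}^{2+\gamma})$ on every sequence of tasks.*

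**Proposition 4 (A polynomial factor is necessary).** *For all $c,\gamma>0$, there are a horizon $H$ and an exponent $c'>0$ with the following property. No algorithm, whatever its running time, has expected regret $O(N^cK^{1-\gamma}+N^{c'}KD_{\max}^2)$ on every sequence of tasks of horizon $H$.*

The constant in Proposition 1 does not depend on $N$. Proposition 4 shows that this feature is lost when the tasks must be explored. If $N$ is a large enough power of $1/D_{\max}$, the linear price is real.

## 6 Conclusion

Lipschitz continuity describes how the value changes between two tasks, but it overstates the cost of sharing experience among many. For an efficient agent that cost is quadratic in the distance, and the agent need not know the distance. Transferred values achieve this when they serve as a potential for the policy update.

Our results are for tabular, finite-horizon tasks, and we have not optimized the constants or the polynomial factors. The best power of $N$, the extension to function approximation, and a version of Theorem 2 that does not know $\phi$ remain open.

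# Appendix

## A Proof of Proposition 1

Fix $M,M'$ and let $D=D(M,M')$. The expected reward at step $h$ is a sum over partial trajectories. Each term is a product of action probabilities and $h$ model factors, namely $h-1$ transition probabilities and one mean reward.

Replace $k$ of these factors by the entries of $M'-M$, and take the others from any task. Summing absolute values from the last step backwards bounds the result by $(2D)^k$. Hence $v(\lambda)=V^\pi(M+\lambda(M'-M))$ satisfies, on $[0,1]$,
$$|v'|\le\sum_h2hD\le2H^2D,\qquad|v''|\le\sum_h4h(h-1)D^2\le2H^3D^2.\tag{2}$$
So $V^\pi(M')$ differs from its linearization at $M$ by at most $H^3D^2$.

Apply this to each $M_t$ and to $\bar M$. The linearizations cancel, and $nD(\bar M,M)^2\le\sum_tD(M_t,M)^2$ by convexity. ∎

## B Analysis of the Policy Update

**Lemma 1.** *Suppose that $y_t\in[-Y,Y]^d$ has conditional mean $\bar y_t$ given the past, and that $\beta\ge3Y\sqrt{KL}$. With probability at least $1-2de^{-L}$, for all $n\le K$ and all $u\in\Omega$, Ascent satisfies*
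$$\sum_{t\le n}\sum_iy_t(i)\ \ge\ \sum_iu(i)\Big[\sum_{t\le n}\frac{\bar y_t(i)}{x_t(i)}+\beta\rho_n(i)\Big]-10d\beta\ln\frac e\alpha .$$

*Proof.* Let $\nu_t(i)=x_t(i)(\rho_t(i)-\rho_{t-1}(i))=1-\rho_{t-1}(i)/\rho_t(i)$. Then $\nu_t(i)\in[0,1]$ and $\sum_t\nu_t(i)\le\ln(e/\alpha)$. Put
$$b_t(i)=\frac{x_t(i)z_t(i)}{6\beta}=\frac{y_t(i)+2\beta\nu_t(i)}{6\beta}\in[-\tfrac12,\tfrac12].$$
For $|b|\le\frac12$,
$$\max_{a>0}\ \big[b(a-1)-(a-1-\ln a)\big]=-b-\ln(1-b)\le b^2 .$$
The optimality condition for $x_{t+1}$ therefore gives
$$\frac{\langle u-x_t,z_t\rangle}{6\beta}\le\mathrm{Br}(u,x_t)-\mathrm{Br}(u,x_{t+1})+\sum_ib_t(i)^2 .$$

We sum this over $t$, using three facts:

- $\mathrm{Br}(u,x_1)\le\psi(u)-\psi(x_1)\le d\ln(1/\alpha)$;
- $36\beta^2b_t(i)^2\le2Y^2+8\beta^2\nu_t(i)$;
- $\langle x_t,z_t\rangle=\sum_i(y_t(i)+2\beta\nu_t(i))$.

The result is
$$\sum_{t\le n}\sum_iy_t(i)\ge\sum_iu(i)\Big[\sum_{t\le n}\frac{y_t(i)}{x_t(i)}+2\beta\rho_n(i)\Big]-10d\beta\ln\frac e\alpha .$$

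It remains to replace $y_t$ by $\bar y_t$. Fix $i$ and let $m_n=\sum_{t\le n}(y_t(i)-\bar y_t(i))/(x_t(i)\rho_t(i))$. Since $x_t(i)\rho_t(i)\ge1$, the maximal Azuma–Hoeffding inequality gives $\max_n|m_n|\le Y\sqrt{2KL}$ with probability at least $1-2e^{-L}$. As $\rho_t(i)$ is nondecreasing, summation by parts gives
$$\Big|\sum_{t\le n}\frac{y_t(i)-\bar y_t(i)}{x_t(i)}\Big|\le2\rho_n(i)\max_{t}|m_t|\le\beta\rho_n(i).\qquad∎$$

Exact optimization is not needed. A feasible point within Euclidean distance $\alpha^2/(dK)$ of each exact iterate changes $\mathrm{Br}(u,\cdot)$ by at most $1/K$. This adds at most $9\beta$ to the bound, which our constants absorb. Such points can be computed in polynomial time for the polytopes we use.

## C Proof of Proposition 2

Write $\Delta_t=D(M_t,M)$. Conditioning on the past includes conditioning on $M_t$. Let $q_t$ be the occupancy measure of $\pi_t$ in $M_t$, and define
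$$\zeta_t=\max_i|q_t(i)-x_t(i)|,\qquad\kappa_t(i)=q_t(i)\min\{1,\epsilon(i)/x_t(i)\}.$$
Thus $\kappa_t(i)$ is the conditional probability that $i$ is recorded, and
$$q_t(i)\epsilon(i)\le\kappa_t(i)\le\epsilon(i)+\zeta_t.\tag{3}$$

An update at accuracy $\epsilon$ needs $B/\epsilon\le K$ records. So each $\epsilon(i)$ takes at most $L$ values, and there are at most $NL$ epochs. The mixing in step 4 ensures that $\Omega\subseteq[1/(NK^2),1]^N$. Also $|y_t(i)|\le7H$. Hence Lemma 1 applies in every epoch, with $\ln(e/\alpha)\le L$.

### C.1 Concentration

Let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. Then $\exp\sum_t(\mu_t/2-X_t)$ and $\exp\sum_t(X_t-2\mu_t)$ are supermartingales, and Ville's inequality applies to both.

Fix a pair $i$ and a value $\epsilon$, and consider the episodes in which $\epsilon(i)=\epsilon$. Each of the following holds, at all times, with probability at least $1-e^{-L}$.

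- **(E1)** $\sum_t\kappa_t(i)\le2B/\epsilon+2L\le3B/\epsilon$.
- **(E2)** $\sum_{t:\,i\text{ recorded}}\Delta_t\mathbf 1\{\Delta_t>\epsilon/8\}\le2\sum_t\kappa_t(i)\Delta_t\mathbf 1\{\Delta_t>\epsilon/8\}+L$.
- **(E3)** If $B/\epsilon$ records are completed, their empirical model is within $\epsilon/8$, in $D_i$, of the average of the tasks that produced them.

For (E3), apply Azuma–Hoeffding along the records, to the reward and to each subset of the next layer. The failure probability is at most $(2^S+2)e^{-B\epsilon/32}$. This is at most $e^{-L}$, because $B\epsilon\ge B^2/K\ge(10^4NL)^2$.

From now on we assume all these events, together with the conclusion of Lemma 1 in every epoch. They fail with total probability at most $5N^2Le^{-L}$. We consider only episodes up to which $\sum_t\Delta_t^2\le w$.

### C.2 Accuracy of the model

**Lemma 2.** *In every such episode, $D_i(\hat M,M)\le\epsilon(i)$ for all $i$. Moreover, $\sum_t\zeta_t^2\le Z:=8HNLB$.*

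*Proof.* The first claim holds initially. Suppose that it holds in all episodes so far. Coupling the runs of $\pi_t$ in $M_t$ and in $\hat M$ gives
$$\zeta_t\le\sum_iq_t(i)\,\mathrm{TV}(P_t(i),\hat P(i))\le H\Delta_t+\sum_iq_t(i)\epsilon(i).$$
Since $\sum_iq_t(i)=H$, Cauchy–Schwarz and (3) give
$$\zeta_t^2\le2H^2\Delta_t^2+2H\sum_i\kappa_t(i)\epsilon(i).$$
By (E1), the sum over these episodes is at most $2H^2w+6HNLB\le Z$.

Now let $i$ be updated at accuracy $\epsilon$. By (3),
$$\kappa_t(i)\Delta_t\mathbf 1\{\Delta_t>\epsilon/8\}\le8\Delta_t^2+\zeta_t\Delta_t .$$
So the right side of (E2) is at most $16w+2\sqrt{Zw}+L\le B/8$. The average of $\Delta_t$ over the $B/\epsilon$ records is therefore at most $\epsilon/4$.

By (E3), the new model is within $\epsilon/4+\epsilon/8+1/K$ of $M$ at $i$. This is at most $\epsilon/2$, because $1/K\le\epsilon/B$. The induction is complete. ∎

### C.3 Scores within an epoch

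Fix an epoch, or an initial part of one, and number its episodes $1,\dots,n$. The model, the accuracies and $U$ are constant during it. Let $\bar M=\langle\bar r,\bar P\rangle$ be the average of its tasks, and set
$$\eta=\sqrt{B/n},\qquad\mu=17H\eta,\qquad\theta=2H\mu .$$
Note that $\frac1n\sum_t\Delta_t\le\eta$, that $1/K\le\eta$, and that $2H/K\le\theta^2$.

For $i=(s,a)$, define
$$g_t(i)=r_t(i)+P_t(i)U-U(s),\qquad\bar g=\tfrac1n\textstyle\sum_tg_t,\qquad c(i)=U(s)-r(i)-P(i)U .$$
The conditional mean of the gain is $\bar y_t(i)=q_t(i)g_t(i)+5H\epsilon(i)\kappa_t(i)$.

Call $i$ *greedy* if $Q(i)=U(s)$. Changing the model changes $r(i)+P(i)U$ by at most $2HD_i$. Also, the cap in (1) exceeds $r(i)+P(i)U$ by at least 1. Hence Lemma 2 gives
$$|g_t(i)+c(i)|\le2H\Delta_t,\qquad c(i)\ge\epsilon(i),\qquad c(i)\le5H\epsilon(i)\ \text{ if $i$ is greedy}.\tag{4}$$
Finally, define the *score*
$$\Psi(i)=\frac1n\Big[\sum_{t\le n}\frac{\bar y_t(i)}{x_t(i)}+\beta\rho_n(i)\Big].$$

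**Lemma 3.** *(a) If $c(i)\le\theta$, then $\Psi(i)\ge\bar g(i)+\beta\rho_n(i)/(2n)$.*

*(b) If $i$ is greedy, then $\Psi(i)\ge-\mu+\beta\rho_n(i)/(2n)$.*

*Proof.* We omit $i$ from the notation. By Lemma 2 and Cauchy–Schwarz,
$$\sum_t\zeta_t(\theta+2H\Delta_t)\le\sqrt Z\,\big(\theta\sqrt n+2H\sqrt w\big)\le36H^2\sqrt{ZB}\le\beta/2.\tag{5}$$

(a) We have $\bar y_t/x_t\ge q_tg_t/x_t\ge g_t-\rho_n\zeta_t|g_t|$. By (4), $|g_t|\le\theta+2H\Delta_t$. Summing and using (5) proves the claim.

(b) If $\epsilon\le\eta$, then $c\le5H\eta\le\theta$ and $\bar g\ge-7H\eta$, so (a) suffices. Suppose that $\epsilon>\eta$. By (4),
$$\bar y_t\ge-2H\Delta_tq_t-5H\epsilon(q_t-\kappa_t).$$
If $x_t\le\epsilon$, then $q_t=\kappa_t$. Otherwise $\epsilon q_t/x_t=\kappa_t$. In both cases $\epsilon(q_t-\kappa_t)/x_t\le\kappa_t$. Also $q_t/x_t\le1+\rho_n\zeta_t$. So (5) and (E1) give
$$\sum_t\frac{\bar y_t}{x_t}\ge-2Hn\eta-\frac\beta2\rho_n-\frac{15HB}\epsilon .$$
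Since $B/\epsilon\le B/\eta=n\eta$, the claim follows. ∎

To stay inside $\Omega$, we say that a policy *aims at* $a$ in state $s$ if it plays $a$ with probability $1-1/K$ and a uniform action otherwise. The ratio $q_t(s,b)/x_t(s,b)$ does not depend on $b$, so it is at most $\rho_n(s,a)$. As $|g_t|\le2H$, it follows that $\Psi(s,b)\ge-2H\rho_n(s,a)$ for every $b$.

The last term in Lemma 3 pays for these other actions, because $(1-1/K)\beta/(2n)\ge2H/K$. Using $2H/K\le\theta^2$, the expected score of aiming at $a$ is thus at least
$$\bar g(s,a)-\theta^2\ \text{ if }c(s,a)\le\theta,\qquad\quad-\mu-\theta^2\ \text{ if }(s,a)\text{ is greedy}.\tag{6}$$

### C.4 The comparator

Let $X(s)=V^*_{\bar M}(s)-U(s)$, where $V^*_{\bar M}$ is the optimal value function of $\bar M$. Then
$$X(s)=\max_a\ [\bar g(s,a)+\bar P(s,a)X].$$
By (4), $\bar g\le-c+2H\eta\le2H\eta$, so $X\le2H(H-h+1)\eta$ on layer $h$. On that layer, put
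$$X^+(s)=\max\{X(s),\,-(H-h+1)\mu\}.$$
Then $|X^+|\le\theta/2$.

Consider the following policy. If $X(s)\le-(H-h+1)\mu$, it aims at a greedy action. Otherwise it aims at an optimal action of $\bar M$. Let $F$ be its value function for the rewards $\Psi$ and the transitions $\hat P$. We prove by backward induction that, on layer $h$,
$$F(s)\ge X^+(s)-3(H-h+1)\theta^2.\tag{7}$$

In the first case, (6) and the induction hypothesis give
$$F(s)\ge-\mu-\theta^2-(H-h)(\mu+3\theta^2),$$
which implies (7).

In the second case, let $i$ be the pair aimed at. Then
$$-H\mu<X(s)=\bar g(i)+\bar P(i)X\le-c(i)+2H^2\eta .$$
Hence $\epsilon(i)\le c(i)\le\theta$. The law of the policy's next state under $\hat P$ is therefore within $1/K+\epsilon(i)+\eta\le2\theta$ of $\bar P(i)$ in total variation. The expectations of $X^+$ under these two laws differ by at most $2\theta^2$. With (6),
$$F(s)\ge\bar g(i)-\theta^2+\bar P(i)X^+-2\theta^2-3(H-h)\theta^2 .$$
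Since $X^+\ge X$ and $X^+(s)=X(s)$, this implies (7).

### C.5 Summing up

Let $u\in\Omega$ be the occupancy measure of this policy. By (7),
$$n\langle u,\Psi\rangle=nF(s_1)\ge n\big(V^*(\bar M)-U(s_1)\big)-3468H^5B .$$
The temporal differences telescope, and each pair has at most $B/\epsilon(i)$ records in the epoch. So
$$\sum_{t}\sum_iy_t(i)\le\sum_t\big(G_t-U(s_1)\big)+5HNB .$$

Lemma 1 holds for all $u$ at once, so it applies to this data-dependent choice. Together with Proposition 1, it gives, for every $\pi$,
$$\sum_t\big(V^\pi(M_t)-G_t\big)\le2H^3w+3468H^5B+5HNB+10NL\beta\le5600H^3N^2L^2B .$$
Summing over at most $NL$ epochs gives at most $\Gamma w$. ∎

## D Proof of Theorem 1

Fix a best policy $\pi$ and a centre $M$ attaining $W$, and let $\Delta_t=D(M_t,M)$. Let $j\ge1$ be the smallest index with $2^j\ge W$. Then $j\le J$ and $2^j\le2+2W$. Let $\pi_t'$ be the policy that copy $(j,\ell_t(j))$ proposes in episode $t$.

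Let $I_\ell=\{t:\ell_t(j)=\ell\}$, and let $I_\ell'\subseteq I_\ell$ be the episodes shown to copy $(j,\ell)$. Each $t\in I_\ell$ is shown with conditional probability exactly $2^{-\ell}$. By Azuma–Hoeffding, with probability at least $1-2e^{-L}$,
$$\sum_{t\in I'_\ell}\Delta_t^2\le2^{-\ell}W+\sqrt{KL}$$
and
$$2^{-\ell}\sum_{t\in I_\ell}\big(V^\pi(M_t)-V^{\pi'_t}(M_t)\big)\le\sum_{t\in I_\ell'}\big(V^\pi(M_t)-G_t\big)+H\sqrt{2KL}.$$

The copy faces an adaptively chosen sequence of tasks. By the first inequality, its budget is respected. Proposition 2 and the second inequality then give
$$\sum_{t\in I_\ell}\big(V^\pi(M_t)-V^{\pi'_t}(M_t)\big)\le\Gamma2^j+2^{\ell+1}\Gamma\sqrt{KL}.$$
If $I_\ell$ is nonempty, then $2^\ell\le2\rho_K(j)$. Summing over these $\ell$ gives
$$\sum_tV^{\pi'_t}(M_t)+\beta'\rho_K(j)\ge\sum_tV^\pi(M_t)-(J+1)\Gamma2^j .$$

The left side is the bracket of Lemma 1 for coordinate $j$ of the outer Ascent. All brackets are nonnegative. Apply the lemma with $u(j)=1-(J-1)/K$ and all other coordinates equal to $1/K$:
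$$\mathrm{Reg}_K\le(J+1)\Gamma(2+2W)+HJ+10J\beta'\ln(eK).$$
This is the stated bound. The total failure probability is at most $9N^2L^2e^{-L}\le\delta$.

After the copies are initialized, an episode requires at most one dynamic program and a constant number of convex programs of polynomial size. ∎

## E Proof of Theorem 2

**Upper bound.** View tasks as vectors with the Euclidean norm $\|\cdot\|$. Then $D(M,M')^2\le S\|M-M'\|^2$ and $\|M\|^2\le2N$. Let $a=H^3S$. By (2), both functions $a\|M\|^2\pm V^\pi(M)$ are convex on the set of tasks. Hence so is $a\|M\|^2+V^*(M)$.

Set $M_{K+1}=M_K$. Consider a block $[t_0,t_1)$ between restarts, and let $\Phi'$ be its share of $\Phi$. Let $\pi$ be optimal for $M_{t_0}$, and define
$$f(M)=V^*(M)+3a\|M\|^2,\qquad\chi(M)=V^\pi(M)+3a\|M\|^2-2a\|M-M_{t_0}\|^2 .$$
Both $\chi$ and $f-\chi$ are convex, and both are $\lambda$-Lipschitz for $D$ with $\lambda=O(aN)$. Moreover, $\chi(M_{t_0})=f(M_{t_0})$.

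By conditional Jensen, the expectation of such a function can fall in one step by at most $\lambda$ times the corresponding term of $\Phi$. Apply this first to $f-\chi$ and then to $\chi$. For every $t$ in the block,
$$\mathbb E(f-\chi)(M_t)\le\mathbb E(f-\chi)(M_{t_1})+\lambda\Phi'\le\mathbb Ef(M_{t_1})-\mathbb Ef(M_{t_0})+2\lambda\Phi' .$$
The right side is nonnegative, and its sum over the blocks telescopes to $O(aN(1+\phi))$.

Now $(f-\chi)(M_t)$ dominates both $V^*(M_t)-V^\pi(M_t)$ and $D(M_t,M_{t_0})^2$. Each of these quantities therefore has expected total $O(\tau aN(1+\phi))$ over all episodes.

Apply Theorem 1 in each block, conditionally on the tasks. The failure events contribute at most $H$ in total. The expected regret is
$$\tilde O\Big((HN)^4\big(K/\sqrt\tau+\tau aN(1+\phi)\big)\Big),$$
which gives the claim.

**Lower bound.** Take $H=1$ and two actions with Bernoulli rewards of means $\frac12$ and $\frac12+\xi_t$. Let $\eta=\frac1{16}((1+\phi)/K)^{1/3}<\frac18$, and use blocks of length $n=\lfloor1/(64\eta^2)\rfloor$. Then $\eta K/n\le(1+\phi)/32$. The process $\xi$ is constant within blocks and starts uniformly in $\{\pm\eta\}$.

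- If $\phi\ge1$, redraw $\xi$ uniformly in $\{\pm\eta\}$ at each boundary, as Besbes, Gur, and Zeevi (2014) do. Then $\Phi\le\eta K/n\le\phi$.
- If $\phi<1$, then at each boundary, with probability $4\eta$, move $\xi$ to $\mathrm{sign}(\xi)/4$ and freeze it forever. Otherwise redraw it. This is a martingale, so $\Phi=0$. It freezes with probability at most $4\eta K/n\le1/4$.

In an unfrozen block, the sign is uniform and independent of the past. The laws of the block's observations under the two signs have Kullback–Leibler divergence at most $18\eta^2n<1/2$. By Pinsker's inequality, the worse action is played with probability at least $1/4$ in each episode. The expected regret is at least $3\eta K/16$. ∎

## F Proof of Proposition 3

We reduce from Max-Cut on a graph with vertices $1,\dots,v$ and $m$ edges. Let $H=v+1$, and let the actions be $\pm1$. The initial state is *alive*, and each later layer has one alive and one dead state. Dead states lead to dead states. The only reward is 1, at the alive state of the last layer.

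A task is given by an edge $\{a,b\}$ with $a<b$ and a sign $\sigma$. Playing $\sigma$ in layer $a$, or $-\sigma$ in layer $b$, leads to the dead state with probability $\Delta$. All other moves from alive states stay alive. Thus $D_{\max}=\Delta$ is a valid bound.

Draw the tasks independently and uniformly. The action sequence $\xi\in\{\pm1\}^v$ has average value
$$\mathbb E\big[(1-\Delta\mathbf 1\{\xi_a=\sigma\})(1-\Delta\mathbf 1\{\xi_b=-\sigma\})\big]=1-\Delta+\frac{\Delta^2\,\mathrm{cut}(\xi)}{2m}.$$

The observations along the alive path are the same in all tasks. Given the past and the algorithm's random bits, its behaviour on that path in episode $t$ is therefore a sequence $\xi^t$ independent of $M_t$. Hence
$$\mathbb E\,\mathrm{Reg}_K\ge\frac{\Delta^2}{2m}\sum_t\Pr(\xi^t\text{ is not a maximum cut}).$$

Choose integers $1/\Delta\ge100$ and $K$, both polynomial in $v$, such that $cN^c\Delta^\gamma\le1/(16m)$ and $cN^cK^{-\gamma}\le\Delta^2/(16m)$. The assumed regret is then at most $K\Delta^2/(8m)$.

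For a uniform $t$, the sequence $\xi^t$ is thus a maximum cut with probability at least $3/4$. It is played in full with probability at least $1-2\Delta$. Simulating the algorithm and returning the best cut played solves Max-Cut in polynomial time with probability above $2/3$. ∎

## G Proof of Proposition 4

The construction uses the principle behind the sum-check protocol (Lund et al. 1992): a false claim about a low-degree polynomial is likely to remain false at a random point.

**A reference MDP.** Fix $k\ge2$ and a large prime $q$. Choose disjoint sets $F_1,\dots,F_{2k}\subseteq\mathbb F_q\setminus\{0\}$, each of size $b=\lfloor(q-1)/(2k)\rfloor$. Let $H=2k+1$. The initial state is $(0,0,0)$, and the states of each later layer are the triples $(u,v,z)\in\mathbb F_q^3$.

In an odd layer $h\le2k$, an action is a polynomial $f$ of degree below $k$ with $f(u)=z$. It is indexed by its nonconstant coefficients. It leads to $(u',v,f(u'))$, with $u'$ uniform in $F_h$. In an even layer, the roles of $u$ and $v$ are exchanged. The only reward is $\mathrm{Bernoulli}(\frac12)$, in the last layer.

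**The tasks.** Let $p$ be a bivariate polynomial of degree below $k$ in each variable, with $p(0,0)=0$. There are $q^{k^2-1}$ choices.

A state is *on* $p$ if $z=p(u,v)$. A pair is *right* if $f$ is the restriction of $p$ to the current row or column. A right pair starts on $p$ and leads only to states on $p$. Any other pair has fewer than $k$ successors on $p$, and we call the transitions to them *accidental*.

Let $\Delta=2k/b$. For $\omega\in\{0,1\}^{2k}$, define a task as follows.

- In layer $h$, each accidental transition has probability $2\omega_h/b$. The other successors of the pair share the remaining mass equally.
- The final reward is Bernoulli. Its mean is $\frac12+\Delta$ if the last state is on $p$ and $\omega=0$, and $\frac12$ otherwise.

These tasks are within $\Delta$ of each other. Draw $\omega$ uniformly and independently in each episode.

**What the agent sees.** The $\omega_h$ are independent, and each layer's transitions average to the reference ones. So states and actions have the same law as in the reference MDP.

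An accidental transition implies $\omega\ne0$. A trajectory that ends on $p$ without an accidental transition consists only of right pairs, by backward induction. Given the trajectory, the final reward therefore has mean $\frac12+4^{-k}\Delta$ if its first $2k$ pairs are right, and $\frac12$ otherwise.

The odd layers of a trajectory use $k$ distinct rows, and the restrictions of $p$ to $k$ rows determine $p$. So a trajectory is entirely right for at most one $p$.

Couple the run under $p$ with a run in the reference MDP, until the first trajectory that is entirely right for $p$. Take $p$ uniform and $K=\lfloor q^{k^2-1}/2\rfloor$. Such a trajectory occurs with probability at most $\frac12$. The policy that always plays right gains $4^{-k}\Delta$ per episode. Hence some sequence of tasks forces expected regret at least $4^{-k}\Delta K/2$.

**Parameters.** As $q\to\infty$ with $k$ fixed, we have $N=\Theta(q^{k+2})$ and $\Delta=\Theta(1/q)$. Choose $k$ with $\gamma(k^2-1)>c(k+2)+1$, and let $c'=1/(k+3)$. Then both $N^cK^{1-\gamma}$ and $N^{c'}K\Delta^2$ are $o(\Delta K)$, which contradicts the assumed bound. ∎
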